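# The Low-Noise Capacity Peak of Dual-Polarization WDM Fiber Links to Within a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper and lower bounds are derived for the capacity of one wavelength channel of a Manakov link with $M$ identical spans and accumulated dispersion $\Lambda$. The setting has at least five Nyquist-spaced channels, Gaussian interferers at the power of the channel of interest, a finite amplifier band, large dispersion per span, and long periodic frames. The normalized noise level $N$ must be small for the given link and frame. Over the normalized launch powers $N^{1/2}\le P\le N^{1/4}$, the capacity peaks at

$$\tfrac23\log(1/N)-\tfrac13\log\min\{M^2,\Lambda\}$$

up to a constant that depends only on the span loss and the number of channels. The converse covers all inputs and receivers. In this regime, the Gaussian noise model predicts the peak to within a constant when $M^2\ge\Lambda$, and its error is unbounded as $\Lambda/M^2$ grows. For ideal distributed amplification and i.i.d. Gaussian inputs, mismatched models with one polarization rotation per symbol and noise of bounded spectral variation fall short of the peak by at least $\frac16\log\Lambda$ minus a constant, for any number of subcarriers.

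## I. Introduction

The rates of wavelength-division multiplexing (WDM) systems rise with launch power, reach a peak, and then fall [2]. The Gaussian noise (GN) model [3] explains the peak by treating nonlinear interference (NLI) as additive noise whose power is proportional to distance. The resulting "nonlinear Shannon limit" loses one bit per doubling of distance, but it describes only conventional receivers [5]. The standard upper bound for the propagation equation is $\log(1+\mathrm{SNR})$ [4], which has no peak. Other bounds are available for simplified multiuser models, see [6]–[8].

Better receivers exploit the slow phase and polarization noise in the NLI [9]–[11]. García-Gómez and Kramer [1] use regular perturbation (RP) to derive a dual-polarization model with one unitary rotation per symbol and correlated additive noise. They combine this model with subcarriers to improve the rates of [10], and they suggest exploiting correlations across subcarriers. This leaves open how much any receiver could gain, and whether the gain changes the dependence on distance.

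We answer both questions up to a constant, at low noise and for Gaussian interferers. Consider $M$ spans of $\ell$ dispersion lengths each, and let $\Lambda=M\ell$. The GN model has an NLI coefficient of order $\Lambda$. We show that the coefficient that governs the capacity peak is

$$\eta=\min\{M^2,\Lambda\}. \tag{1}$$

For ideal distributed amplification (IDA), the case simulated in [1], we have $\eta=1$, so the irreducible NLI does not accumulate with distance. We also show that rotation models of the type used in [1], [10] cannot reduce the IDA coefficient below order $\sqrt\Lambda$ with uniform powers. The results hold for long periodic frames, large $\ell$, launch powers in a range around the peak, and noise below a threshold that depends on the link and the frame. The constants are not evaluated.

The lower bound builds on the observation of Dar et al. [12] that incomplete pulse collisions occur at the discontinuities of the power profile. We count the dimensions that these collisions occupy. The converse bounds the entropy of a polynomial map through its Jacobian and Bézout's theorem, as is done for noncoherent fading [13]. Its main step shows that an input cannot make the Jacobian small without losing entropy. This step is a quantitative analogue of the Cohen–Moshkovitz theorem on bilinear maps [14], and it measures rank through tensor marginals in the spirit of Derksen [15].

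Sec. II gives the model and the theorems, and Sec. III controls the RP error. Sec. IV proves achievability. Sec. V develops three entropy inequalities that Sec. VI uses for the converse. Sec. VII treats multi-carrier rotation models and Sec. VIII concludes.

## II. Preliminaries

### A. Notation

Logarithms are natural, and CSCG means circularly symmetric complex Gaussian. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$. For a matrix $A$ we write

$$\mathsf L(A)=\tfrac12\log\det(I+AA^H).$$

Deleting rows or columns, or multiplying by a contraction, does not increase $\mathsf L$.

A tensor $T$ can be unfolded into a matrix $T_{(i)}$ whose rows are indexed by slot $i$. The $i$-th *marginal* is $\rho_i=T_{(i)}T_{(i)}^H$, and its trace is $\|T\|_F^2$.

### B. Dual-Polarization Propagation Model

Let $\mathcal B$ be the channel bandwidth. We measure time in units of $1/(2\pi\mathcal B)$ and distance in units of $L_D=1/(|\beta_2|(2\pi\mathcal B)^2)$. The launch power $\mathcal P$ per channel and polarization and the accumulated noise density $N_{\rm ASE}$ enter through

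$$P=\gamma L_D\mathcal P,\qquad N=\gamma L_DN_{\rm ASE}\mathcal B,\qquad \sigma^2=N/P,\qquad s=P^3/N.$$

The link of [1] has $\Lambda\approx2140$.

A frame has $n$ symbols per channel and polarization, with $n$ odd. The field is

$$u(z,t)=n^{-1/2}\sum_{\omega\in\mathcal A}u_\omega(z)e^{j\omega t},\qquad u_\omega\in\mathbb C^2,$$

where the amplifier band $\mathcal A\subset\frac1n\mathbb Z$ is any finite set that contains the WDM channels. Propagation on $0\le z\le\Lambda$ follows the Manakov equation

$$du=\Big[\tfrac j2\partial_t^2u+jPf(z)\,\Pi_{\mathcal A}(\|u\|^2u)\Big]dz+\sigma\,dW, \tag{2}$$

where $\Pi_{\mathcal A}$ projects onto $\mathcal A$. The entries of $W$ are independent and have unit variance at $z=\Lambda$. We consider two types of links.

- **Lumped amplification.** The span loss is $a>0$, and $f(z)=e^{-\alpha(z\bmod\ell)}$ with $\alpha=a/\ell$. Each entry of $W$ has independent CSCG jumps of variance $1/M$ at $z=\ell,2\ell,\dots,M\ell$.
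- **IDA.** Here $a=\alpha=0$, $M=1$, $f=1$, and the entries of $W$ are complex Wiener processes.

### C. WDM and Capacity

Channel $k\in\{-K,\dots,K\}$ occupies $\mathcal I_k=\{\omega:|\omega-k|<1/2\}$, and we assume $K\ge2$. The channel of interest (COI) is $\mathcal I_0$, and it carries $X\in\mathbb C^{2n}$. The other channels carry a vector $B$ of i.i.d. unit-variance CSCG symbols. This vector is independent of $X$, unknown to the receiver, and drawn afresh in each frame. The output $Y\in\mathbb C^{2n}$ is the COI part of $u(\Lambda)$ after dispersion compensation. The capacity per symbol and polarization is

$$\mathsf C(P,N)=\sup_{\mathbb E\|X\|^2\le2n}\frac1{2n}I(X;Y).$$

### D. Capacity Bounds

**Theorem 1.** *Fix $K\ge2$ and the span loss $a$. There are constants $c_0$ and $\ell_0$, depending only on $(a,K)$, with the following property. Let the link have any number $M$ of spans of length $\ell\ge\ell_0$, and let $n\ge n_0(a,K,M,\ell)$. For every $\mathcal A$ there is an $N_0>0$ such that, for $N\le N_0$ and $N^{1/2}\le P\le N^{1/4}$,*

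$$\mathsf C(P,N)\ \ge\ \log\frac PN-\log\Big(1+\frac{\eta P^3}N\Big)-c_0, \tag{3}$$

$$\mathsf C(P,N)\ \le\ \log\frac PN-0.36\log\Big(1+\frac{\eta P^3}N\Big)+c_0. \tag{4}$$

*I.i.d. CSCG inputs achieve (3). Consequently,*

$$\Big|\sup_{N^{1/2}\le P\le N^{1/4}}\mathsf C(P,N)-\frac13\log\frac1{\eta N^2}\Big|\le c_0+\log2. \tag{5}$$

To obtain (5), put $y=\eta P^3/N$, so that $\log(P/N)=\frac13\log\frac1{\eta N^2}+\frac13\log y$. Use $y=1$ in (3) and $0.36>1/3$ in (4).

The GN peak has $\Lambda$ in place of $\eta$, up to a constant. The best possible gain over it is therefore

$$\tfrac13\log\max\{1,\ell/M\}+O(1).$$

For IDA, $N$ is proportional to distance. The expression in (5) then loses $2/3$ bit per doubling of distance, whereas the GN peak loses one bit.

The second theorem concerns mismatched models. Let $X$ be i.i.d. CSCG, and let $\hat Y$ be the output after digital back-propagation (DBP) of the COI. Expand both polarizations in an orthonormal basis $e_1,\dots,e_n$ of the COI, for example subcarriers with arbitrary delays. This gives symbols $X_m,\hat Y_m\in\mathbb C^2$. A *rotation model* $q$ has the form

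$$y_m=\mathbf U_mx_m+z_m .$$

Here $\{\mathbf U_m\}$ is any process of $2\times2$ unitary matrices, $z$ is CSCG, and $x$, $\{\mathbf U_m\}$, $z$ are independent. The covariance of $z$ lies between $\mathbf V$ and $\varrho\mathbf V$, where $\mathbf V=\mathrm{diag}(v_mI_2)$ is positive and otherwise arbitrary. White noise on each subcarrier has $\varrho=1$, and a whitening filter with bounded dynamic range has bounded $\varrho$. The mismatched rate is $I_q=\mathbb E\log[q(\hat Y|X)/q(\hat Y)]$.

**Theorem 2.** *Consider IDA under the assumptions of Theorem 1. Every basis and every rotation model satisfy*

$$\frac{I_q}{2n}\le\log\frac P{N+\sqrt\Lambda\,P^3}+\log\varrho+c_1,$$

*where $c_1$ depends only on $K$. The peak of this rate is thus at least $\frac16\log\Lambda-\log\varrho-O(1)$ below the capacity peak.*

In the proofs, $c$ and $C$ are positive constants that depend only on $(a,K)$. Constants $C_*$ may also depend on $M,\ell,n,\mathcal A$, but not on $P$, $N$ or the input. We take $n>\Lambda$. For each link we replace finitely many Riemann sums by integrals. The integrands are piecewise Lipschitz and do not depend on $n$, and these replacements determine $n_0$.

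## III. Dual-Polarization RP Model

### A. Nonlinear Coefficients

After the linear evolution is removed, (2) becomes

$$u(z)=u(0)+P\int_0^zG_{z'}(u(z'))\,dz'+\sigma W(z),$$

where the law of $W$ is unchanged, $G_z$ is cubic, and $\mathrm{Re}\,u^HG_z(u)=0$. Let $F(X,B)$ be the COI part of $\int_0^\Lambda G_z(u(0))\,dz$. With $u=u(0)$ we have

$$F_\omega=\frac j{2n}\sum_{\mu,\nu}\hat f(\mu\nu)\,\mathbf Q(u_{\omega+\mu},u_{\omega+\mu+\nu})\,u_{\omega+\nu}, \tag{6}$$

where $\mathbf Q(p,q)=(q^Hp)I+pq^H$. The summand is symmetric in $\mu$ and $\nu$, and no four-wave mixing terms are dropped. The link enters through

$$\hat f(\Omega)=\int_0^\Lambda f(z)e^{j\Omega z}dz=\frac{\Sigma(\Omega)}{\alpha-j\Omega},\qquad\Sigma(\Omega)=\sum_{r=0}^M\kappa_re^{j\Omega r\ell}. \tag{7}$$

The $\kappa_r$ are the jumps of $f$: $\kappa_0=1$, $\kappa_M=-e^{-a}$, and $\kappa_r=1-e^{-a}$ otherwise. Thus $cM\le\sum\kappa_r^2\le CM$.

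For every $w>0$ we have

$$\int|\hat f(\Omega)|^2\min\{1,\Omega^2/w^2\}\,d\Omega\le C\min\{\Lambda,M/w\}. \tag{8}$$

The first bound follows from Parseval's identity. For the second, use

$$\min\{1,\Omega^2/w^2\}\le Cw\int_0^{1/w}|e^{j\Omega t}-1|^2dt$$

and $\int|f(z+t)-f(z)|^2dz\le2Mt$, where $f$ is extended by zero.

### B. Error Terms

Define $Z$ by the exact relation

$$Y=X+PF(X,B)+\sigma Z. \tag{9}$$

Let $\vartheta=\sqrt s\,(P+\sigma)$. In our range of powers, $\vartheta\le2N^{1/8}$. For a sufficiently large $C_*$, put

$$\lambda(x)^2=1+C_*\vartheta^2(1+\|x\|)^{10}.$$

**Lemma 1.** *For every $x$,*

$$\mathbb E[\|Z\|^2\,|\,x]\le4n+2\lambda(x)^2,\qquad h(Z\,|\,B,X=x)\ge-4n\log\lambda(x)-1.$$

*For small $N$, every admissible input has $\mathbb E\log\lambda(X)\le1$ and $\mathbb E\|Y\|^2\le Cn$.*

*Proof.* The drift preserves the norm and the noise is isotropic, so $\|u(z)\|$ has the law of $\|u(0)+\sigma W(z)\|$. This gives the bound on $\mathbb E\|Y\|^2$. It also gives, for each fixed $p$,

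$$\mathbb E\big[\|u(z)-u(0)\|^p\,\big|\,u(0)\big]^{1/p}\le C_*(P+\sigma)(1+\|u(0)\|)^3. \tag{10}$$

Let $W_0$ be the COI part of $W$, and let $r(z)$ be the COI part of $\Lambda\sqrt s\,[G_z(u(z))-G_z(u(0))]$. Then

$$Z=W_0(\Lambda)+\frac1\Lambda\int_0^\Lambda r(z)\,dz,\qquad\mathbb E[\|r(z)\|^2\,|\,x]\le\lambda(x)^2-1, \tag{11}$$

by (10) and Hölder's inequality. This proves the first claim.

Now condition on $B$ and on the noise up to $z=(1-\tau)\Lambda$. Adding an adapted drift to a Wiener process produces a relative entropy of at most the expected energy of the drift (Föllmer's bound, see [16]). For lumped amplifiers and integer $\tau M$, the same bound follows from the chain rule and the Cauchy–Schwarz inequality. The remaining part of $Z$ therefore has average relative entropy at most $\tau\lambda^2$ with respect to CSCG noise of variance $\tau$. Hence

$$h(Z|B,X=x)\ge2n\log(\pi\tau)-\tau\lambda^2.$$

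Choose an admissible $\tau\in[\lambda^{-2}/2,\lambda^{-2}]$. If there is none, then $M<\lambda^2$, and the last amplifier alone gives an entropy of at least $2n\log(\pi e/M)$.

Finally, $\log(1+y^5)\le5y$ gives $\mathbb E\log\lambda(X)\le C_*\vartheta^{2/5}\,\mathbb E(1+\|X\|)^2$. This vanishes as $N\to0$, uniformly over inputs. ∎

## IV. Achievable Rates

Let $X$ be i.i.d. CSCG, and let $\tilde F=F(X,B)-F(X,0)$ be the inter-channel NLI. We first show that most of its power lies in few dimensions that depend only on $X$.

### A. Dimension of the NLI

**Lemma 2.** *For each $d\in\{1/2,1/4,\dots\}$ there is a subspace $V(X)$ of dimension at most $Cdn$ with*

$$\mathbb E\,\mathrm{dist}(\tilde F,V(X))^2\le C\eta\,n\,d^{-3}.$$

*Proof.* If $d<1/\Lambda$, take $V=0$ and use $\mathbb E\|\tilde F\|^2\le C\Lambda^2n$. Otherwise, include in $V$ all coordinates with $|\omega|>1/2-d$. For the other $\omega$, each inter-channel term of (6) has $\max\{|\mu|,|\nu|\}>d/2$. By symmetry we may assume $|\nu|\le|\mu|$.

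Put $\nu_0=d^2/M$ and $\omega'=\omega+\mu$. For fixed $|\nu|<\nu_0$, the inter-channel terms sum to

$$\frac jn\sum_{\omega'}\hat f(\nu(\omega'-\omega))\,\mathbf Q(u_{\omega'},u_{\omega'+\nu})\,X_{\omega+\nu}.$$

The sum is over those $\omega'$ for which $\omega'$ or $\omega'+\nu$ is outside the COI. This range does not depend on $\omega$, and it has $|\omega'|\ge(1-d)/2$.

For $\nu=0$, the sum is one $2\times2$ matrix times $X_\omega$. We include these four dimensions in $V$.

For $\nu\ne0$, put $\zeta=-j\nu\omega/(\alpha-j\nu\omega')$, so that $|\zeta|\le1-d$. By (7),

$$\hat f(\nu(\omega'-\omega))\,(1-\zeta^p)=\frac{\Sigma(\nu(\omega'-\omega))}{\alpha-j\nu\omega'}\sum_{i<p}\zeta^i.$$

As a function of $\omega$, this is a combination of the functions $\omega^ie^{-j\nu\omega r\ell}$ with $i<p$ and $0\le r\le M$. The corresponding part of the NLI lies in a space of dimension at most $4(M+1)p$ that depends only on $X$.

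Choose $p=\lceil d^{-1}\log(\nu_0/|\nu|)\rceil$ and add these spaces to $V$. Their total dimension is at most $CMn\nu_0/d=Cdn$. The remaining coefficients are multiplied by $\zeta^p$, and $|\zeta|^p\le|\nu|/\nu_0$.

All remaining terms have $\mu\nu\ne0$, so distinct Gaussian monomials among them are orthogonal. By (8), their mean power per coordinate is at most

$$C\int_{d/2<|\mu|<C}\int|\hat f(\mu\nu)|^2\min\{1,\nu^2/\nu_0^2\}\,d\nu\,d\mu\le Cd^{-3}\min\{\Lambda,M^2\}.\qquad∎$$

### B. Proof of (3)

Let $k_1\ge\dots\ge k_{2n}$ be the eigenvalues of $\mathbf K_X=\mathbb E[\tilde F\tilde F^H|X]$. Choose $d$ of order $i/n$ in Lemma 2 so that $\dim V\le i/2$. Then $\mathbb Ek_i\le C\eta(n/i)^4$, and Jensen's inequality gives

$$\mathbb E\log\det(I+s\mathbf K_X)\le2n\log(1+s\eta)+Cn.$$

By (9),

$$I(B;Y|X)=h(\sqrt s\tilde F+Z|X)-h(Z|X,B).$$

Bound the first entropy by the cross-entropy with the CSCG density of covariance $I+s\mathbf K_X$. For small $N$ we have $\mathbb E\lambda(X)^2\le2$, so Lemma 1 yields

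$$I(B;Y|X)\le2n\log(1+s\eta)+Cn.$$

Next, the estimate $Y-PF(Y,B)$ of $X$ has the error $\sigma Z-P[F(Y,B)-F(X,B)]$. By (10), its mean square is at most $\sigma^2(Cn+C_*\vartheta^2)$. Thus

$$I(X;Y|B)\ge2n\log(1/\sigma^2)-Cn.$$

The bound (3) follows from $I(X;Y)\ge I(X;Y|B)-I(B;Y|X)$. ∎

## V. Entropy Inequalities

### A. Polynomial Maps

**Lemma 3.** *Let $\Phi:\mathbb R^k\to\mathbb R^m$ be a polynomial map of degree at most three. Every random vector $U$ with a density satisfies*

$$h(U)+\mathbb E\,\mathsf L(D\Phi(U))\le\mathbb E\|U\|^2+\mathbb E\|\Phi(U)\|^2+2(k+m).$$

*Proof.* Put $\Psi(u)=(u,\Phi(u))$. By the Cauchy–Binet formula, $e^{\mathsf L(D\Phi)}\le\sum_S|\det D\Psi_S|$, where $S$ runs over the sets of $k$ coordinates. By Bézout's theorem, each point has at most $3^m$ nondegenerate preimages under $\Psi_S$. A change of variables gives

$$\int e^{-\|\Psi\|^2+\mathsf L(D\Phi)}du\le2^{k+m}3^m\pi^{k/2}\le e^{2(k+m)}.$$

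Normalize the integrand to a density and use the non-negativity of relative entropy. ∎

### B. Leading Terms

The quantity $\mathsf L(A)$ is the logarithm of the Euclidean norm of the vector of all minors of $A$, including the empty one. It is therefore subharmonic along holomorphic families of matrices.

**Lemma 4.** *Let $g,g'$ be independent real vectors with i.i.d. zero-mean Gaussian entries of equal variance, and put $\xi=(g+jg')/2$. If $A(g)$ is a matrix polynomial of degree at most $d$ whose part of degree $d$ is $A_d$, then*

$$\mathbb E\,\mathsf L(A(g))\ge\mathbb E\,\mathsf L(A_d(\xi)).$$

*Proof.* For $|\zeta|=1$, the vector $\xi/\zeta+\xi^*\zeta$ has the law of $g$. The matrix $\zeta^dA(\xi/\zeta+\xi^*\zeta)$ is a polynomial in $\zeta$ with value $A_d(\xi)$ at $\zeta=0$. Average $\mathsf L$ over the unit circle and use subharmonicity. ∎

### C. Bilinear Maps

The next lemma says that a vector with large entropy cannot make a linearly dependent matrix small.

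**Lemma 5.** *Let $T[x,b]$ be a real bilinear map. Regard it as a tensor whose slots 1, 2, 3 are the output, $x$ and $b$, each of dimension at most $m$. Let $J(x)=J_0+T[x,\cdot]$ for any fixed matrix $J_0$. Suppose that applying contractions to the three slots gives a tensor $T'\neq0$ whose marginals satisfy $\|\rho_i\|\le\|T'\|_F^2/r_i$.*

*If $U$ has a density and $\mathbb E\|U\|^2\le C_1m$, then $\mathsf D=(C_1+7)m-h(U)$ is non-negative and*

$$\Big(\frac2{r_1}+\frac2{r_3}\Big)\mathbb E\,\mathsf L(J(U))+\Big(\frac2{r_1}+\frac2{r_2}\Big)\mathsf D\ \ge\ \log\frac{\|T'\|_F^2}{2m}. \tag{12}$$

*Proof.* Contractions on slots 1 and 3 do not increase $\mathsf L(J)$, so we absorb them into $J$ and $T$. Write $J=J(U)$ and

$$R_1=(I+JJ^T)^{-1},\qquad R_3=(I+J^TJ)^{-1}.$$

Let $b=R_3^{1/2}g$ with $g$ standard Gaussian and independent of $U$. Then $\mathbb E(\|b\|^2+\|Jb\|^2)\le m$ and $h(U,b)\ge h(U)-\mathbb E\,\mathsf L(J)$.

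Apply Lemma 3 to the map $(x,b)\mapsto J(x)b$. Its Jacobian is the block row $(T[\cdot,b],\,J)$, for which $\mathsf L$ equals $\mathsf L(J)+\mathsf L(R_1^{1/2}T[\cdot,b])$. We obtain

$$\mathbb E\,\mathsf L(R_1^{1/2}T[\cdot,b])\le\mathsf D.$$

In particular, $\mathsf D\ge0$. Now apply the contraction on slot 2 and use Lemma 4. The matrix

$$S=R_1^{1/2}\,T'[\cdot,R_3^{1/2}\xi]=\sum_i\xi_iS_i$$

satisfies $\mathbb E\,\mathsf L(S)\le\mathsf D$, where the $\xi_i$ are CSCG with variance $1/2$.

Put $R_0=(I+SS^H)^{-1}$ and $R_2=(I+S^HS)^{-1}$. The Wirtinger derivative of $R_0S$ with respect to $\xi_i$ is $R_0S_iR_2$. Gaussian integration by parts gives

$$m\ge\mathbb E\,\mathrm{tr}(S^HR_0S)=\tfrac12\sum_i\mathbb E\,\mathrm{tr}(S_i^HR_0S_iR_2)=\tfrac12\,\mathbb E\langle T',(H_1\otimes H_2\otimes H_3)T'\rangle,$$

where $H_1=R_1^{1/2}R_0R_1^{1/2}$, $H_2=R_2^T$ and $H_3=R_3$.

Each $H_i$ satisfies $0<H_i\le I$. Jensen's inequality for the spectral measure of $H_1\otimes H_2\otimes H_3$ gives

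$$\log\frac{\langle T',(H_1\otimes H_2\otimes H_3)T'\rangle}{\|T'\|_F^2}\ge\sum_i\frac{\mathrm{tr}(\rho_i\log H_i)}{\|T'\|_F^2}\ge\sum_i\frac{\log\det H_i}{r_i}.$$

The three log-determinants are $-2\mathsf L(J)-2\mathsf L(S)$, $-2\mathsf L(S)$ and $-2\mathsf L(J)$. Taking expectations and using Jensen's inequality once more proves (12). ∎

## VI. Converse

### A. Reduction to a Jacobian

Let $J(x,B)$ be the real $4n\times4n$ Jacobian of $F$ with respect to the symbols of channel 2. A term of (6) with three factors from channel 2 falls outside the COI. So does a term with one factor from channel 2 and two from the COI. Hence $J$ is affine in $x$ and affine in the symbols of channel 2. Define

$$\Gamma(x)=\mathbb E_B\,\mathsf L(\sqrt s\,J(x,B)).$$

**Proposition 1.** *For $\ell\ge\ell_0$ and $n\ge n_0$, every $U\in\mathbb C^{2n}$ with a density and $\mathbb E\|U\|^2\le Cn$ satisfies*

$$\mathbb E\,\Gamma(U)-h(U)\ge0.72\,n\log(1+s\eta)-C'n,$$

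*where $C'$ depends only on $a$, $K$ and $C$.*

We first show that this implies (4). Fix $X=x$ and $Y=y$. Apply Lemma 3 to the conditional law of $B$ and the map

$$b\mapsto\frac{y-x-PF(x,b)}{\sigma\lambda(x)},$$

whose value at $B$ is $Z/\lambda(x)$. Averaging over $y$ and using Lemma 1 gives

$$I(B;Y|X=x)\ge\Gamma(x)-4n\log\lambda(x)-Cn.$$

Since $h(Y|X)=2n\log\sigma^2+h(Z|B,X)+I(B;Y|X)$, we obtain

$$h(Y|X)\ge2n\log\sigma^2+\mathbb E\,\Gamma(X)-Cn. \tag{13}$$

The input may be discrete, so we apply Proposition 1 to $Y$ instead. For matrices with $4n$ rows,

$$\mathsf L(A+A')\le\mathsf L(A)+4n\log(1+\|A'\|).$$

Also $\|J(y,B)-J(x,B)\|\le C_*\|B\|\,\|y-x\|$. With (10), this gives

$$\mathbb E[\Gamma(Y)|x]\le\Gamma(x)+4n\log(1+\lambda(x)).$$

Thus (13) also holds with $\Gamma(Y)$ in place of $\Gamma(X)$, and

$$I(X;Y)\le2n\log(P/N)+h(Y)-\mathbb E\,\Gamma(Y)+Cn.$$

Proposition 1 with $U=Y$ now gives (4).

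We prove the proposition in two cases. Let $R$ be a large constant, chosen in Sec. VI-B, and let $\ell_0\ge R^2$.

### B. Many Spans: Cross-Phase Modulation

Suppose $M\ge R^2$, and put $w=R/\min\{M,\ell\}$. Then

$$w\le1/R,\qquad w\ell\ge R,\qquad wM\ge R,\qquad M/w=\eta/R.$$

Below, $o(1)$ denotes terms that vanish as $R\to\infty$, uniformly in $M$ and $\ell$, for sufficiently large $n$.

*1) Removing the slow terms.* Let $\mathcal G$ be the union of those intervals $[\frac32+100iw,\ \frac32+(100i+1)w]$, $i=0,1,\dots$, that lie in $[\frac32,\frac52]$. Let $\mathcal H$ be the part of channel 2 at distance at least $w$ from $\mathcal G$. Its measure is $0.97+o(1)$.

Keep only the columns of $J$ in $\mathcal H$, and let $g$ be the real coordinates of the symbols on $\mathcal G$. The part of $J$ that is linear in $g$ is the sum of a matrix independent of $x$ and the map $b\mapsto\mathcal T[x,b,g]$, where

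$$\mathcal T[x,b,g]_\omega=\frac jn\sum_{\mu,\nu}\hat f(\mu\nu)\big[\mathbf Q(b_{\omega+\mu},g_{\omega+\mu+\nu})+\mathbf Q(g_{\omega+\mu},b_{\omega+\mu+\nu})\big]x_{\omega+\nu}. \tag{14}$$

We regard $\mathcal T$ as a real tensor with four slots: output, $x$, $b$ and $g$. All its terms have $w\le|\nu|\le1$ and $1<|\mu|<3$. By Lemma 4,

$$\Gamma(x)\ge\mathbb E\,\mathsf L\big(J_0+\sqrt s\,\mathcal T[x,\cdot,\xi]\big), \tag{15}$$

where the random matrix $J_0$ does not depend on $x$.

For $\omega_b\in\mathcal H$, let $\psi(\omega_b)=\int_{\mathcal G}(\omega_g-\omega_b)^{-2}d\omega_g$. This lies between $c/w$ and $C/w$. Multiply slot 1 by $e^{-(\omega+1)/2}$ and slot 3 by $c\,[e^{\omega_b}/(w\psi(\omega_b))]^{1/2}$. For small $c$ these are contractions, so (15) remains valid. From now on, $\mathcal T$ includes these weights.

*2) Mean marginals.* Fix $\omega_b\in\mathcal H$ and a frequency $\omega_0$ in slot 1 or slot 2. Put $\mu_0=\omega_b-\omega_0$ and $t=\omega_g-\omega_b$. In each of the two sums in (14), the fourth frequency is $\omega_0\pm t$, and $|\mu\nu|$ equals $|t|\mu_0$ or $|t|(\mu_0+t)$. While the fourth frequency is in the COI, $\mu\nu$ is monotone in $t$, with a derivative of modulus between 1 and 3.

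By (8), the range $|t|>\sqrt w$ contributes only $O(M/\sqrt w)$ to $\int_{\mathcal G}|\hat f(\mu\nu)|^2d\omega_g$. For $|t|\le\sqrt w$, the derivative has modulus $\mu_0+o(1)$, and $\alpha^2+(\mu\nu)^2=(1+o(1))\mu_0^2t^2$. Each interval of $\mathcal G$ covers at least $R/2\pi$ periods of $|\Sigma|^2$, whose mean is $\sum\kappa_r^2$. Therefore

$$\int_{\mathcal G}|\hat f(\mu\nu)|^2d\omega_g=(1+o(1))\,\frac{\psi(\omega_b)}{\mu_0^2}\sum_r\kappa_r^2$$

if $\omega_0$ is at least $\sqrt w$ from the edges of the COI. For the other $\omega_0$, the right side is an upper bound.

Including the weights, the squared entries of $\mathcal T$ with given $(\omega_0,\omega_b)$ thus sum to

$$\frac{m_0}n\big(\chi(\mu_0)+o(1)\big),\qquad\chi(\mu)=\frac{e^\mu}{\mu^2},$$

with the same proviso at the edges. Here $m_0$ lies between $cM/w$ and $CM/w$.

The function $\chi$ is convex on $[1,3]$ and has minimum $e^2/4>1.847$. Its integral over any unit subinterval is at most $(\chi(1)+\chi(2))/2<2.283$. Since $0.97\cdot1.847/2.283>0.784$, for large $R$ no frequency in slot 1, 2 or 3 carries more than $\|\mathcal T\|_F^2/(0.78n)$.

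The tensor is invariant when $u_\omega\mapsto e^{j\omega t}\mathbf Uu_\omega$ is applied to all four slots, for any $t$ and any unitary $\mathbf U$. By Schur's lemma, each marginal is diagonal in frequency and scalar on each copy of $\mathbb C^2=\mathbb R^4$. Hence

$$\|\rho_i(\mathcal T)\|\le\frac{\|\mathcal T\|_F^2}{0.78\cdot4n}\quad(i=1,2,3),\qquad\|\mathcal T\|_F^2\ge\frac{cnM}w. \tag{16}$$

*3) Fluctuations.* Let $\mathcal T_{(i4)}$ be the unfolding whose rows are indexed by slots $i$ and 4. We claim that

$$\|\mathcal T_{(i4)}\|\le C/w,\qquad i=1,2,3. \tag{17}$$

Use $(u,u^*)$ as coordinates in each slot. Then $\mathcal T_{(i4)}$ is a sum of a bounded number of block-diagonal matrices. Up to weights and conjugation, each block is a submatrix of the kernel $\hat f(\mu\nu)/n$ with one of $\mu$, $2\omega+\mu+\nu$ or $\nu$ held fixed.

We use two inequalities of Montgomery and Vaughan [17]. If the real numbers $\phi_k$ are $\delta$-separated, then

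$$\int_0^\Lambda\Big|\sum_ka_ke^{j\phi_kz}\Big|^2dz\le(\Lambda+2\pi/\delta)\sum_k|a_k|^2.$$

If they are $\delta$-separated modulo $2\pi$, then the matrix $(e^{j\phi_ki})_{k,\,1\le i\le n}$ has squared norm at most $n+2\pi/\delta$.

Write $\omega_x=\omega+\nu$. For fixed $\mu$, we have $\mu\nu=\mu\omega_x-\mu\omega$. For fixed $\varsigma=\omega+(\mu+\nu)/2$, we have $\mu\nu=(\omega-\varsigma)^2-(\omega_x-\varsigma)^2$, where $\varsigma-\omega$ and $\varsigma-\omega_x$ exceed $1/2$. In both cases the block has the form

$$\frac1n\int_0^\Lambda f(z)e^{jz(\phi_k-\phi'_{k'})}dz$$

with $1/n$-separated row phases and $1/n$-separated column phases. Its norm is at most $(\Lambda+2\pi n)/n\le C$.

For fixed $\nu$, put $\omega'=\omega+\mu\in\mathcal I_2$. The matrix $\Sigma(\nu(\omega'-\omega))/n$ has norm at most $1+2\pi/(w\ell)\le C$ by the second inequality. The geometric series of Sec. IV-A, now with $|\zeta|\le1/3$, shows that entrywise division by $\alpha-j\nu(\omega'-\omega)$ multiplies the norm by at most $C/w$. This proves (17).

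Let $\rho_i(\xi)$ be the marginals of the three-slot tensor $\mathcal T[\cdot,\cdot,\xi]$. Their means are $\rho_i(\mathcal T)/4$. The centered products $\xi_k\xi_{k'}^*$ are orthogonal, so

$$\mathbb E\|\rho_i(\xi)-\mathbb E\rho_i(\xi)\|_F^2=\tfrac1{16}\|\mathcal T_{(i4)}\mathcal T_{(i4)}^T\|_F^2\le Cw^{-2}\|\mathcal T\|_F^2.$$

Together with (16), this gives

$$\mathbb E\|\rho_i(\xi)-\mathbb E\rho_i(\xi)\|_1^2\le\frac C{wM}\|\mathcal T\|_F^4\le\frac CR\|\mathcal T\|_F^4. \tag{18}$$

*4) Applying Lemma 5.* Write the complex matrix in (15) as a real matrix of twice the size, which doubles $\mathsf L$. The resulting real tensor $T$ has marginals proportional to the real form of $\rho_1(\xi)$, to $\mathrm{Re}\,\rho_2(\xi)$, and to the real form of $\rho_3(\xi)$. By (16), their means have norms at most

$$\beta_i'=\frac{\mathbb E\|T\|_F^2}{0.78\,m_i},\qquad(m_1,m_2,m_3)=(8n,4n,8n).$$

In each slot, project out the eigenvectors of the marginal whose eigenvalues exceed $1.01\beta_i'$. This removes a squared norm of at most 101 times the trace distance between the marginal and its mean. It does not increase the other marginals.

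By (18), we can fix $R$ so that the projected tensor $T'$ has $\|T'\|_F^2\ge0.99\,\mathbb E\|T\|_F^2$ with probability at least $0.96$. On this event, $\|T'\|_F^2\ge cns\eta$. Since $0.78\cdot0.99/1.01>3/4$, Lemma 5 applies with $(r_1,r_2,r_3)=(6n,3n,6n)$ and gives

$$\frac4{3n}\,\mathbb E_U\mathsf L\big(J_0+\sqrt s\,\mathcal T[U,\cdot,\xi]\big)+\frac{\mathsf D}n\ge\log(cs\eta),$$

where $\mathsf D=Cn-h(U)$. Both terms on the left are always non-negative. Averaging over $(J_0,\xi)$ therefore gives

$$\mathbb E\,\Gamma(U)+\mathsf D\ge0.96\cdot\tfrac34\,n\log(1+s\eta)-Cn.$$

This is Proposition 1 for $M\ge R^2$.

### C. Few Spans: Four-Wave Mixing

Suppose $M<R^2$, which includes IDA. Then $\eta\le C$. Since $h(U)\le Cn$, it suffices to show that

$$\Gamma(x)\ge0.8\,n\log(1+s)-Cn\quad\text{for every }x. \tag{19}$$

Keep the rows of $J$ with $|\omega|<1/4$. Let $p$ be the first-polarization symbols on $[-1.4+\epsilon,\,-1.4+\epsilon+\delta]$, and let $q$ be those on the same interval shifted by 2. Here $0\le\epsilon\le0.01$ and $0<\delta\le0.01$.

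Among the terms of (6) with one factor $b$ from channel 2 and two factors from $(p,q)$, only $b\,p\,q^*$ reaches these rows. The part of $J$ of degree two in $(p,q)$ is thus the real form of $j\,\mathrm{diag}(2,1)\otimes A$, where

$$A_{\omega,\omega+\mu}=\frac1n\sum_\nu\hat f(\mu\nu)\,p_{\omega+\nu}\,q^*_{\omega+\mu+\nu}.$$

The real form of a complex matrix is unitarily equivalent to the direct sum of the matrix and its conjugate. Lemma 4 replaces $p,p^*,q,q^*$ by four independent CSCG vectors of variance $1/2$. Hence

$$\Gamma(x)\ge4\,\mathbb E\,\mathsf L(\tfrac12\sqrt s\,A).$$

We now vary $\epsilon$ to isolate the jump of $f$ at $z=0$. For $\theta\in[0,2\pi)$, let $\epsilon$ be $\theta/(2\ell)$ rounded to the grid, and call the resulting matrix $A_\theta$. Define

$$\varphi(\tau)=\frac1{2\pi}\int_0^{2\pi}\mathbb E\,\mathsf L(\sqrt\tau A_\theta/\delta)\,d\theta.$$

Then $\Gamma(x)\ge4\varphi(s\delta^2/4)$. The function $\varphi$ is non-negative and convex in $\log\tau$, and $\varphi(1)\le Cn$.

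Write $\nu=\nu'+\epsilon$ and label the symbols by their frequencies at $\epsilon=0$. Since $\mu=2+O(\delta)$, (7) gives, for large $n$,

$$\hat f(\mu\nu)=\frac{\sum_r\kappa_re^{jr\theta}e^{jr\ell\mu\nu'}}{2j(1.4+\omega)}+O(\delta+1/\ell).$$

Therefore $A_\theta=\tilde A(e^{j\theta})+E_\theta$, where $\tilde A$ is a matrix polynomial and $\mathbb E\|E_\theta\|_F^2\le Cn\delta^2(\delta+1/\ell)^2$. Use subharmonicity and the bound $|\mathsf L(A)-\mathsf L(A')|\le\sqrt n\,\|A-A'\|_F$ to obtain

$$\varphi(\tau)\ge\mathbb E\,\mathsf L(\sqrt\tau\tilde A(0)/\delta)-Cn\sqrt\tau\,(\delta+1/\ell).$$

Up to a diagonal factor that is bounded above and below, $\tilde A(0)$ consists of $n'\ge0.48n$ complete rows of a convolution matrix. Their Gram matrix is Toeplitz with symbol $|p(t)q(t)|^2$. Here $p(t)$ and $q(t)$ are the time-domain signals, which are CSCG with variance $\delta+O(1/n)$.

Szegő's inequality [18] states that the log-determinant of an $n'\times n'$ Toeplitz matrix with non-negative symbol is at least $n'$ times the mean logarithm of the symbol. For $\tau\ge1$ we thus have

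$$\varphi(\tau)\ge0.24\,n\log\tau-Cn\big(1+\sqrt\tau(\delta+1/\ell)\big).$$

Choose a large constant $\tau_0$, then $\delta$ small, and then $\ell_0$ large, so that $\varphi(\tau_0)-\varphi(1)\ge0.2\,n\log\tau_0$. Convexity gives $\varphi(\tau)\ge0.2\,n\log\tau$ for all $\tau\ge\tau_0$. This proves (19), Proposition 1 and Theorem 1. ∎

## VII. Multi-Carrier Communication

Narrow subcarriers reduce inter-symbol interference but increase inter-carrier interference [10]. We prove Theorem 2 by showing that no basis avoids both.

### A. Amplitude Errors

Let $\Delta_m=\mathbb E(\|\hat Y_m\|-\|X_m\|)^2$. We will show that

$$\Delta_m\ge\Delta:=c(\sigma^2+\sqrt\Lambda P^2)\quad\text{for all }m. \tag{20}$$

Rotations preserve $\|x_m\|$, so

$$-\log q(y|x)\ge\log\det(\pi\mathbf V)+\sum_m\frac{(\|y_m\|-\|x_m\|)^2}{\varrho v_m}.$$

The output density $q(y)$ is CSCG with covariance between $I$ and $I+\varrho\mathbf V$. Given (20), and since $\Delta\le2$ for small $N$,

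$$I_q\le\sum_m\Big[2\log\Big(\varrho+\frac1{v_m}\Big)-\frac\Delta{\varrho v_m}\Big]+Cn\le2n\log\frac{2\varrho}\Delta+Cn.$$

This is the bound of Theorem 2.

To prove (20), note that DBP gives $\hat Y=Y-PF(Y,0)+O(C_*P^2)$ in mean square. By (9)–(11),

$$\hat Y=X+P\tilde F+\sigma W_0(\Lambda)+o(\sigma)$$

in mean square as $N\to0$. Linearizing the norm at $x$ in the direction $v$ has an error of at most $\|v\|^2/(2\|x\|)$. Also $\mathbb E\|X_m\|^{-3}<\infty$ and $(P+\sigma)^2=o(\sigma)$. Hence

$$\Delta_m\ge c\sigma^2+cP^2\,\mathbb E\big(\mathrm{Re}\,X_m^H\tilde F_m/\|X_m\|\big)^2.$$

Given $X$, project $\tilde F$ onto the orthonormal monomials $B_{\omega'}B^*_{\omega'+\nu}$, $\nu\ne0$, of the first polarization of channel 2. The projection is $j(\mathrm{diag}(2,1)\otimes H)X$, where $H$ is the Hermitian matrix

$$H=\frac1n\sum_{\omega',\nu}B_{\omega'}B^*_{\omega'+\nu}\mathbf K_{\omega',\nu},\qquad(\mathbf K_{\omega',\nu}x)_\omega=\hat f(\nu(\omega'-\omega))\,x_{\omega+\nu}.$$

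The diagonal entry $H_{mm}$ does not contribute to the real part, and the symbols $X_{m'}$ are independent. The last expectation is therefore at least

$$\frac12\sum_{m'\ne m}\mathbb E|H_{mm'}|^2=\frac1{2n^2}\sum_{\omega',\nu}\mathrm{dist}(\mathbf K_{\omega',\nu}e_m,\mathbb Ce_m)^2. \tag{21}$$

### B. An Uncertainty Relation

For any matrices $\mathbf K,\mathbf K'$ and any unit vector $e$, splitting $\mathbf Ke$ and $\mathbf K'e$ along $e$ gives

$$\|[\mathbf K,\mathbf K']e\|\le2\|\mathbf K'\|\,\mathrm{dist}(\mathbf Ke,\mathbb Ce)+2\|\mathbf K\|\,\mathrm{dist}(\mathbf K'e,\mathbb Ce). \tag{22}$$

Take $1\le\nu^2\Lambda\le4$ and $|\omega'-2|\le1/4$. For IDA, (7) gives

$$\mathbf K=\mathbf K_{\omega',\nu}=\frac j\nu(I-E)A,$$

where $(Ax)_\omega=x_{\omega+\nu}/(\omega'-\omega)$ and $E=\mathrm{diag}(e^{j\nu\Lambda(\omega'-\omega)})$. Shifting $\omega'$ by $\pi/(\nu\Lambda)$, rounded to the grid, gives

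$$\mathbf K'=\frac j\nu\big[(I+E)A+O(\Lambda^{-1/2})\big]$$

in operator norm. Since $AE=e^{-j\nu^2\Lambda}EA$,

$$[(I-E)A,(I+E)A]=2(e^{-j\nu^2\Lambda}-1)EA^2.$$

At least half the energy of $e_m$ lies at non-negative frequencies or at non-positive frequencies. Choosing the sign of $\nu$ accordingly gives $\|A^2e_m\|\ge1/13$. For $\Lambda\ge\ell_0$, (22) then shows that one of the two distances is at least $c/|\nu|\ge c\sqrt\Lambda$.

There are at least $cn^2/\sqrt\Lambda$ such pairs $(\omega',\nu)$, so (21) is at least $c\sqrt\Lambda$. This proves (20) and Theorem 2. ∎

*Remark.* With ideal sinc pulses and i.i.d. CSCG symbols, delaying a subcarrier does not change the law of its waveform. The link is time invariant, so delays do not change the joint law of the input and output of any one subcarrier. The gain from frequency-dependent delays reported in [1] therefore cannot arise in this idealized model.

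## VIII. Conclusions

For Gaussian interferers, long periodic frames, large dispersion per span and low noise, the first capacity peak of a Manakov WDM link is governed by the NLI coefficient $\min\{M^2,\Lambda\}$. The nonlinear Shannon limit is correct to within a constant when the number of spans exceeds the number of dispersion lengths per span. Its error is unbounded as the opposite ratio grows. For IDA, rotation models with uniform powers recover at most half of the available gain $\frac13\log\Lambda$, up to a constant.

Several questions remain open. The threshold $N_0$ depends on the frame length and the constants are not evaluated, so the theorems do not give a numerical rate for the link of [1]. Powers above $N^{1/4}$ and jointly designed codebooks are not covered. We expect that the factor $0.36$ in (4) can be raised toward 1. Finally, Lemma 2 suggests receivers that track rotations at each jump of the power profile, which for IDA means at the two ends of the fiber.
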